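\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Ln}[2]{\|#1\|_{L^{#2}}}
\newcommand{\one}{\mathbf{1}}

\title{The limits of $\ell_p$-norm based James--Stein estimation\\ under minimaxity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maruyama's estimators of a $d$-variate normal mean shrink the coordinate $z_i$ by $|z_i|^{1-\alpha}$ times a function of the $\ell_p$ norm. We allow this function to be arbitrary. For fixed $0<p<\infty$ and $0\le\alpha<1$ and large $d$, we find, up to constant factors, the largest risk reduction compatible with exact minimaxity at every mean whose standardized $\ell_p$ norm is $O(d^{1/p})$. One explicit estimator attains this order at all such means. With known scale, the risk at the origin can be $o(d)$ if and only if $p+\alpha>1$, whereas Maruyama's conditions force it to be $(1-o(1))d$ whenever $p+\alpha<2$. With unknown scale and $n\to\infty$ residual degrees of freedom, the criterion becomes $p+\alpha>1$ together with $n\gg d^{2-p/(1-\alpha)}$.
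\end{abstract}

\section{Introduction}
Consider an observation $z\sim N_d(\theta,\sigma^2I_d)$, and judge an estimator $\delta$ of $\theta$ by its risk $E\|\delta-\theta\|_2^2/\sigma^2$. Write $\Delta(\theta)$ for $d$ minus this risk, so that minimaxity means $\Delta(\theta)\ge0$ for all $\theta$.

The estimator of \citet{JS} is minimax for $d\ge3$, and it uses the Euclidean norm to decide how much to shrink. \citet{ZH} used the $\ell_{2-\alpha}$ norm to obtain minimax estimators that set individual coordinates to zero. \citet{Mar} freed the index of the norm from $\alpha$ and studied
\begin{equation}\label{eq:class}
 \hat\theta_{i\phi}^+=\left(1-\frac{\hat\sigma^2\phi(\|z\|_p/\hat\sigma)}{\|z\|_p^{2-\alpha}|z_i|^\alpha}\right)_+z_i,
 \qquad \|z\|_p^p=\sum\nolimits_i|z_i|^p .
\end{equation}
Here $\hat\sigma=\sigma$ if the scale is known. Otherwise $\hat\sigma^2=S/(n+2)$, where $S\sim\sigma^2\chi^2_n$ is independent of $z$. His minimaxity theorems extend those of \citet{Bar} and \citet{EM} to every $p>0$. All of them require
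\begin{equation}\label{eq:old}
 0\le\phi\le 2\min(1,d^{(2-p-\alpha)/p})\{d-2-\alpha(d-1)\}.
\end{equation}
Under \eqref{eq:old} one has $\Delta(0)=O(d^{2-(2-\alpha)/p})$; see Remark \ref{rem:old}. For $p+\alpha<2$ this is a vanishing fraction of the risk. It is natural to ask whether the cause is the condition or the norm itself. Later work includes norm-based shrinkage of mean matrices \citep{LMK} and non-minimaxity of debiased estimators based on the Euclidean norm \citep{MT}. We know of no earlier bound on the risk reduction of the whole class \eqref{eq:class} that reflects the choice of $p$.

In this paper $\phi$ is any real Borel function, and $0<p<\infty$ and $0\le\alpha<1$ are fixed. Put $m=E|N(0,1)|^p$ and
\[
 q=\max\Bigl(1,\frac{2(1-\alpha)}p\Bigr),\qquad
 D=\frac{d}{\sqrt{\min(n,d)}},\qquad
 M=M(\theta)=E\|z/\sigma\|_p^p-dm,
\]
with $n=\infty$ for known scale. The quantity $M$ is of the order of $\sum_ig_p(\theta_i/\sigma)$, where $g_p(x)=x^2$ for $|x|\le1$ and $g_p(x)=|x|^p$ otherwise. We show that, for large $d$ and $M=O(d)$, the largest value of $\Delta(\theta)$ among minimax members of \eqref{eq:class} is of exact order
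\begin{equation}\label{eq:Gamma}
 \Gamma(\theta)=\frac{d^2}{d+\{D+M(\theta)\}^q}.
\end{equation}
A single $\phi$ attains this order at all such $\theta$. Moreover, no minimax member saves more than a constant times $1+\Gamma(0)$ anywhere in $\mathbb R^d$. With known scale, the best risk reduction at the origin is
\[
 \begin{cases}
 (1-o(1))\,d, & p+\alpha>1,\\
 \text{between $cd$ and $(1-c)d$ for some $c>0$}, & p+\alpha=1,\\
 \text{of order } d^{2-(1-\alpha)/p}, & p+\alpha<1.
 \end{cases}
\]
Thus the reduction available under \eqref{eq:old} can be improved by a power of $d$ whenever $p+\alpha<2$, but no choice of $\phi$ moves the boundary below $p+\alpha=1$. Estimating the scale leaves \eqref{eq:old} unchanged, yet it can change the optimum. For the $\ell_1$ norm with $\alpha=0$, for example, \eqref{eq:old} gives $\Delta(0)=O(1)$, while the optimum is of order $\min(n,d)$.

The reason is that the noise in $\|z/\hat\sigma\|_p^p$ can hide one coordinate of standardized size $D^{1/p}$. For known scale this blindness is familiar in testing: \citet{KP} prove that the $\ell_p$ test is consistent exactly when $\sum_i g_p(\theta_i/\sigma)/\sqrt d\to\infty$. We turn it into risk bounds by a change of measure in the spirit of \citet{BL}, using a prior of small Fisher information as in \citet{Bic}. The matching construction recenters the norm and controls the unbiased risk estimate of \citet{St} in expectation only. The constants are not optimized, and $p=\infty$ is not treated.

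Section \ref{sec:known} deals with known scale and Section \ref{sec:unknown} with unknown scale. Moment bounds are collected in the Appendix.

\section{Optimal risk reduction: known scale}\label{sec:known}
By invariance we take $\sigma=1$ and $|\theta_1|\le\dots\le|\theta_d|$. Write $z=\theta+\varepsilon$ and
\[
 \beta=1-\alpha,\qquad t_i=1+|\theta_i|,\qquad T=\sum\nolimits_i|z_i|^p,\qquad \mu=ET=dm+M.
\]
Let $T_I$ be the corresponding sum over an index set $I$, and let $T'=T-|z_1|^p$. Put $J=\{2,\dots,\lfloor d/2\rfloor\}$. If $M\le Kd$ for a fixed $K$, then $\theta_i$ is bounded for $i\le d/2$, by Part 1 of Lemma \ref{lem:A}.

Positive constants $c,C$ may change from line to line. They depend only on $p$ and $\alpha$, on $K$ when it is present, and on parameters shown as subscripts. We always assume that $d$ exceeds such a constant. We write $\Ln Xr=(E|X|^r)^{1/r}$.

In order to reuse the proofs in Section \ref{sec:unknown}, we carry along a number $D$ and a random variable $V>0$, independent of $z$, such that
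\begin{equation}\label{eq:V}
 \sqrt d\le D\le d,\qquad \Ln{V^p-1}r\le C_rD/d\quad(r\ge1),\qquad \Pr(V\ge c)\ge3/4 .
\end{equation}
Known scale is the case $V=1$, $D=\sqrt d$, and the theorems of this section refer to that case. With $\hat\sigma=V$ and $\phi(v)=v^{2-\alpha}h(v^p)$, the estimator \eqref{eq:class} becomes
\begin{equation}\label{eq:H}
 \hat\theta_i=(1-H|z_i|^{-\alpha})_+z_i,\qquad H=V^\alpha h(U),\qquad U=T/V^p .
\end{equation}
Theorem 4 of \citet{ZH} states that if a factor multiplying $z_i$ is even in $z_i$, then taking its positive part does not increase the risk of that coordinate. It applies here conditionally on $V$. Hence our upper bounds on $\Delta$ also cover the estimators without the positive part.

Define the recentered statistic $\ell(U)$ by $\ell(u)=D+(u-dm)_+$. It estimates $D+M$ up to a random factor.

\begin{lemma}\label{lem:Y}
For every $\theta$ there is a random variable $Y\ge\max(1,V^p)$, with $\Ln Yr\le C_r$ for all $r\geq1$, such that
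\begin{gather}
 |V^p(U-dm)-M|\le M/2+YD,\label{eq:Y1}\\
 (D+M)/(3Y)\le\ell(U)\le2YV^{-p}(D+M).\label{eq:Y2}
\end{gather}
\end{lemma}
\begin{proof}
Let $\kappa=1-1/\max(p,2)$ and
\[
 X=1+\frac{|T-\mu|}{D+M^\kappa}+\frac dD|V^p-1|.
\]
All moments of $X$ are bounded, by \eqref{eq:V} and Part 2 of Lemma \ref{lem:A}. The left side of \eqref{eq:Y1} equals $|T-\mu-dm(V^p-1)|$, which is at most $(1+m)X(D+M^\kappa)$. Young's inequality gives \eqref{eq:Y1} with $Y=CX^{1/(1-\kappa)}$. Then $M/2\le Y\ell(U)$ and $\ell(U)\le D+V^{-p}(3M/2+YD)$, and \eqref{eq:Y2} follows.
\end{proof}

\begin{thm}\label{thm:construct}
There is $a=a(p,\alpha)\in(0,1]$ such that, for all large $d$, the estimator \eqref{eq:H} with
\begin{equation}\label{eq:h0}
 h_0(u)=af(\ell(u)),\qquad f(x)=(1+x^q/d)^{-1}(1+x/d)^{-\alpha/p},
\end{equation}
satisfies $\Delta(\theta)\ge c\,\Gamma(\theta)(1+M/d)^{-2\alpha/p}$ for every $\theta\in\mathbb R^d$. In particular it is minimax.
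\end{thm}
\begin{proof}
We may drop the positive part. Let $H_T$ be the derivative of $H$ in $T$. The identity of \citet{St}, applied given $V$, yields
\[
 \Delta\ge E\Bigl[2\beta H\sum\nolimits_i|z_i|^{-\alpha}+2pH_T\sum\nolimits_i|z_i|^{p-\alpha}-H^2\sum\nolimits_i|z_i|^{2\beta}\Bigr].
\]
With $\nu=q+\alpha/p$ we have $0\le-xf'(x)/f(x)\le\nu$, so
\[
 0\le-TH_T/H\le\nu U/\ell(U)\le\nu(1+dm/D)\le C\sqrt d .
\]
As in \citet{ZH} and \citet{Mar}, Chebyshev's correlation inequality gives $d\sum_i|z_i|^{p-\alpha}\le T\sum_i|z_i|^{-\alpha}$. For large $d$, the second term in the expectation therefore cancels at most half of the first.

Next, $H$ is non-increasing in $|z_i|$ when $V$ and the other coordinates are fixed. The correlation inequality, now applied to the distribution of $|z_i|$, gives
\[
 E[H|z_i|^{-\alpha}]\ge E[H]\,E|z_i|^{-\alpha},\qquad E[H^2|z_i|^{2\beta}]\le E[H^2]\,E|z_i|^{2\beta}.
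\]
By Jensen's inequality and Part 1 of Lemma \ref{lem:A},
\[
 \Delta\ge\beta d(\mu/d)^{-\alpha/p}E[H]-C(d+M^q)E[H^2].
\]
Since $f(x/y)\le y^\nu f(x)$ for $y\ge1$, \eqref{eq:Y2} gives $E[H^2]\le Ca^2f(D+M)^2$. Restricting to $\{V\ge c,\ Y\le C\}$, it also gives $E[H]\ge caf(D+M)$. Finally, $f(D+M)\asymp(\Gamma/d)(\mu/d)^{-\alpha/p}$ and $(d+M^q)\Gamma\le d^2$. Hence
\[
 \Delta\ge a(c-Ca)\,\Gamma\,(\mu/d)^{-2\alpha/p},
\]
with $c$ and $C$ free of $a$. Take $a$ small.
\end{proof}

We turn to bounds valid for every $h$. Put
\[
 \xi_i=\hat\theta_i-z_i,\qquad G_i=-\xi_i^2-2\xi_i\varepsilon_i,\qquad k(t,v)=\min\{1,v^\alpha|h(t/v^p)|\}.
\]
Then $\Delta=E\sum_iG_i$. We abbreviate $k(T,V)=\min(1,|H|)$ to $k$. The next lemma bounds the risk reduction by the size of $k$, with no smoothness assumption on $h$.

\begin{lemma}\label{lem:gain}
\begin{enumerate}
\item If $M\le Kd$, then $E\sum_{i\in I}G_i\le Cd\Ln k{6/5}$ for $I=\{1,\dots,d\}$ and for $I=\{2,\dots,d\}$. In the second case $z_1$ may be replaced by any variable independent of $(z_2,\dots,z_d,V)$.
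\item For every $\theta$, $\Delta(\theta)\le C+C\Ln k{6/5}\sum_it_i^{-\alpha}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w(x)=\operatorname{sgn}(x)\min(|x|,|x|^\beta)$, so that $0\le w'(x)\le\min(1,|x|^{-\alpha})$. Put
\[
 w_i=w(z_i),\qquad \bar H=H\one\{|H|\le1\},\qquad Q_i=2(1+\varepsilon_i^2)\one\{|w_i|\le1+4|\varepsilon_i|\}.
\]
From \eqref{eq:H}, $k|w_i|\le|\xi_i|\le|H||z_i|^\beta$. We claim that
\begin{equation}\label{eq:G}
 G_i\le2\bar Hw_i\varepsilon_i+kQ_i-k^2w_i^2/2 .
\end{equation}
If $|H|\le1$, then $\xi_i+Hw_i$ vanishes for $|z_i|\ge1$ and is at most $2k$ in absolute value otherwise, which gives \eqref{eq:G}. If $|H|>1$, then $G_i+\xi_i^2/2\le2|\xi_i\varepsilon_i|-\xi_i^2/2$. The right side is at most $2\varepsilon_i^2$, and it is non-positive when $|w_i|\ge4|\varepsilon_i|$. So \eqref{eq:G} holds again.

[Part 1] Let $T^*=\sum_{i\in I\setminus J}|z_i|^{p-1}|w_i|\le T_I$. Let $\psi$ be smooth and compactly supported, and evaluate it and its derivative at $T_I$. Stein's identity gives
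\begin{align*}
 E\Bigl[\psi\sum\nolimits_{I\setminus J}w_i\varepsilon_i\Bigr]&=E\Bigl[\psi\sum\nolimits_{I\setminus J}w'(z_i)\Bigr]+pE[\psi'T^*],\\
 E\Bigl[\psi\frac{T^*}{T_J}\sum\nolimits_Jz_i\varepsilon_i\Bigr]&=E\Bigl[\psi\frac{T^*}{T_J}(|J|-p)\Bigr]+pE[\psi'T^*].
\end{align*}
Subtraction removes the derivative:
\[
 E\Bigl[\psi\sum_{I}w_i\varepsilon_i\Bigr]
 =E\Bigl[\psi\Bigl\{\sum_Jw_i\varepsilon_i+\sum_{I\setminus J}w'(z_i)+\frac{T^*}{T_J}\Bigl(\sum_Jz_i\varepsilon_i-|J|+p\Bigr)\Bigr\}\Bigr].
\]
The expression in braces has $L^6$ norm at most $Cd$, by Parts 1 and 3 of Lemma \ref{lem:A} and the boundedness of $\theta_i$ on $J$. Both sides integrate $\psi$ against finite signed measures, so the identity extends to bounded Borel $\psi$. Apply it to $\bar H$, conditionally on $V$ and, if $1\notin I$, on $z_1$. Since $\Ln{Q_i}6\le C$, the result follows from \eqref{eq:G} and H\"older's inequality.

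[Part 2] Let $B=\sum_iEw_i^2\asymp\sum_it_i^{2\beta}$ and
\[
 \Xi=2\Bigl|\sum\nolimits_i\{w_i\varepsilon_i-Ew'(z_i)\}\Bigr|+\frac12\Bigl|\sum\nolimits_iw_i^2-B\Bigr|.
\]
Both sums are centered. We have $E[w_i^2\varepsilon_i^2]\le Ct_i^{2\beta}$, and $\operatorname{Var}(w_i^2)\le4Ew_i^2$ by the Gaussian Poincar\'e inequality. Hence $E\Xi^2\le CB$. Since $k\le1$, \eqref{eq:G} gives
\[
 \sum\nolimits_iG_i-k\sum\nolimits_i\{2Ew'(z_i)+Q_i\}\le k\Xi-k^2B/2\le\Xi^2/(2B).
\]
Now $Ew'(z_i)\le E|z_i|^{-\alpha}\le Ct_i^{-\alpha}$. Also $Q_i\ne0$ forces $5|\varepsilon_i|\ge|w(\theta_i)|-1$, so $\Ln{Q_i}6\le Ct_i^{-\alpha}$. H\"older's inequality completes the proof.
\end{proof}

Minimaxity enters through means that have one large coordinate.

\begin{lemma}\label{lem:spike}
Assume that $q>1$, that \eqref{eq:H} is minimax, and that $M(\theta)\le Kd$. If $y\ge16$ and $\max(\sqrt y,y/d)\le b\le y$, then
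\[
 \frac1b\int_y^{y+b}E_\theta\bigl[k(T'+x,V)^2\bigr]\,dx\le\frac{Cd^2}{y^{2q}} .
\]
\end{lemma}
\begin{proof}
Here $q=2\beta/p$ and $p<2$. Put $\rho=y^{1/p}\ge4$ and $s=\rho b/y$. Then $1\le s\le\rho$, $s\ge y^{q/2}/d$, and $(y+b)^{1/p}\le\rho+As$ for some $A=A(p)$.

Fix a cosine-squared density $\pi$ on $[-1/2,A+1/2]$. Keep $\theta_2,\dots,\theta_d$, and replace $\theta_1$ by $\rho+s\zeta$ with $\zeta\sim\pi$. Expectations below refer to this mixture. Since $s\ge1$, the density of $z_1$ is at least $c/s$ on $[\rho,\rho+As]$. So the density of $|z_1|^p$ is at least $c/b$ on $[y,y+b]$, and it suffices to show that $\Ln k2\le Cd/y^q$.

Integration by parts gives $E[\varepsilon_1\mid z_1]=-s^{-1}E[(\pi'/\pi)(\zeta)\mid z_1]$, whose $L^2$ norm is at most $C/s$. Minimaxity makes $E\xi_1^2$ finite, and therefore
\[
 EG_1\le-E\xi_1^2/2+C/s^2 .
\]
On $\{z_1\ge\rho/4\}$ we have $\xi_1^2\ge ck^2y^q$. The complement has probability at most $e^{-\rho^2/32}$, and $y^qe^{-\rho^2/32}\le C/s^2$. By minimaxity and Part 1 of Lemma \ref{lem:gain},
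\[
 0\le E\sum\nolimits_iG_i\le-cy^q\Ln k2^2+C/s^2+Cd\Ln k2 .
\]
Hence $\Ln k2\le Cd/y^q+C/(sy^{q/2})\le Cd/y^q$.
\end{proof}

The following lemma expresses that a shift of order $D$ is hard to detect. Unlike the preceding lemmas, it needs a separate proof when $D>\sqrt d$.

\begin{lemma}\label{lem:hide}
Assume $D=\sqrt d$. Let $F(t,v)\in[0,1]$ be a Borel function with $F(t,v)\le F(\lambda^pt,\lambda v)$ for all $\lambda\ge1$.
\begin{enumerate}
\item If $M\le Kd$, then
\[
 \Ln{F(T,V)}{4/3}^2\le\frac CD\int_{cD}^{CD}E\bigl[F(T'+x,V)^2\bigr]dx+Cd^{-2q}.
\]
\item Let $\theta$ be arbitrary and $D^q>d$. If $\int_{\mu/2}^{8\mu}E[F(t,V)^2]\,dt\le Kd^2\mu^{1-2q}$, then
\[
 \Ln{F(T,V)}{4/3}\sum\nolimits_it_i^{-\alpha}\le Cd^2/D^q .
\]
\item If $\theta=0$ and $1\le\lambda\le\min(1+LD/d,\,1.1)$, then $\Pr(\lambda^pU\in\mathcal A)\le C_L\Pr(U\in\mathcal A)^{2/3}$ for every Borel set $\mathcal A$.
\end{enumerate}
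\end{lemma}
\begin{proof}
{[Part 1]} For $d^{-1/2}\le\tau\le2d^{-1/2}$, let $\Lambda$ be the density of the law of $(1+\tau)^{-1/p}z_J$ with respect to that of $z_J$. By a change of variables, H\"older's inequality and Part 4 of Lemma \ref{lem:A},
\[
 E[F(T,V)^{4/3}]=E[\Lambda F(T+\tau T_J,V)^{4/3}]\le C\bigl\{E[F(T+\tau T_J,V)^2]\bigr\}^{2/3}.
\]
Raise this to the power $3/2$ and average uniformly over $\tau$. By Parts 1 and 2 of Lemma \ref{lem:A}, we have $cd\le T_J\le Cd$ and $|z_1|^p\le\sqrt d$ outside an event of probability at most $Cd^{-2q}$. For such $z$, the variable $x=|z_1|^p+\tau T_J$ lies in $[cD,CD]$ and has density at most $C/D$.

[Part 2] Part 2 of Lemma \ref{lem:A} and Markov's inequality give, for every $\theta$,
\begin{equation}\label{eq:tail}
 \Pr(T\notin[\mu/2,2\mu])\le C\mu^{-2q}.
\end{equation}
Since $D^q>d$, we have $q>2$ and so $p<1$. The density of $|z_1|^p$, and hence that of $T$, is then at most $Ct_1^{1-p}$. Thus $E[F(T,V)^2]\le Ct_1^{1-p}d^2\mu^{1-2q}$. Because $\mu\ge cdt_1^p$ and $\sum_it_i^{-\alpha}\le dt_1^{-\alpha}$, the quantity to be bounded is at most
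\[
 Cd^{5/2-q}\,t_1^{1/2-\alpha-2\beta}=Cd^{5/2-q}\,t_1^{-1/2-\beta}\le Cd^{2-q/2}.
\]

[Part 3] The variable $\lambda^pU$ is $U$ computed from $\lambda z$. Apply Part 4 of Lemma \ref{lem:A} and H\"older's inequality.
\end{proof}

\begin{thm}\label{thm:upper}
Fix $K>0$. For all large $d$, every minimax estimator of the form \eqref{eq:class} satisfies
\begin{enumerate}
\item $\Delta(\theta)\le C\,\Gamma(\theta)$ whenever $M(\theta)\le Kd$;
\item $\Delta(\theta)\le C\{1+\Gamma(0)\}$ for every $\theta\in\mathbb R^d$.
\end{enumerate}
\end{thm}
\begin{proof}
{[Part 1]} Always $\Delta\le d$, which settles the case $q=1$. Let $q>1$. By Part 1 of Lemma \ref{lem:gain}, it suffices to prove
\begin{equation}\label{eq:key}
 \Ln k{6/5}\le Cd/(D+M)^q\qquad\text{for }M\le Kd.
\end{equation}
Apply Part 1 of Lemma \ref{lem:hide} with $F=k$. Cover $[cD,CD]$ by a bounded number of intervals $[y,2y]$, and use Lemma \ref{lem:spike} on each. This gives
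\begin{equation}\label{eq:first}
 \Ln k{4/3}\le Cd/D^q .
\end{equation}
So we may assume $M>C_1D$, where $C_1$ is a large constant chosen below. In particular $D/d\le K/C_1$.

Let $\mathcal I=[dm+M/8,\,dm+4M]$. We first show that
\begin{equation}\label{eq:local}
 \frac1D\int_{u_0}^{u_0+D}k(u,1)^2du\le\frac{Cd^2}{M^{2q}}\qquad\text{for all }u_0\in\mathcal I .
\end{equation}
When the mean is zero, the event $\{|T'-dm|\le C_2D,\ |V^p-1|\le C_2D/d\}$ has probability at least $1/2$ for a suitable $C_2$. On this event the map $u\mapsto x=V^pu-T'$ sends $[u_0,u_0+D]$ into $[y,y+b]$, where
\[
 y=u_0-dm-C_3D,\qquad b=2C_3D,
\]
and $C_3$ does not depend on $C_1$. Take $C_3$ so large that $b\ge\max(\sqrt{4Kd},4K)$. Then take $C_1$ so large that $y\ge M/16\ge b$ and $C_2D/d\le1/2$. On the same event we now have $V^p\ge1/2$ and $k(T'+x,V)\ge ck(u,1)$. Since $y\le4Kd$, Lemma \ref{lem:spike} applies at the zero mean and gives \eqref{eq:local}.

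Return to $\theta$, and let $F(t,v)=k(t/v^p,1)\one\{t/v^p\in\mathcal I\}$. As $x$ ranges over $[cD,CD]$, those values of $(T'+x)/V^p$ that lie in $\mathcal I$ are covered by at most $1+CV^{-p}$ intervals as in \eqref{eq:local}. Hence
\[
 \frac1D\int_{cD}^{CD}F(T'+x,V)^2dx\le C(1+V^p)\frac{d^2}{M^{2q}},
\]
and Part 1 of Lemma \ref{lem:hide} gives $\Ln{F(T,V)}{4/3}\le Cd/M^q$.

On the event $\mathcal E=\{Y\le M/(4D),\ |V^p-1|\le1/2\}$, \eqref{eq:Y1} shows that $U\in\mathcal I$, so $k\le CF(T,V)$. Markov's inequality gives $\Pr(\mathcal E^c)\le C(D/M)^{12q}$. By H\"older's inequality and \eqref{eq:first},
\[
 \Ln k{6/5}\le C\Ln{F(T,V)}{4/3}+\Ln k{4/3}\Pr(\mathcal E^c)^{1/12}\le Cd/M^q .
\]
This proves \eqref{eq:key}.

[Part 2] If $D^q\le d$, then $\Gamma(0)\ge d/2$ and there is nothing to prove. So let $D^q>d$, which implies $q>1$. By Part 1 we may assume $\mu=\mu(\theta)\ge8dm$. When the mean is zero, $T'\le\mu/4$ then holds with probability at least $1/2$. Lemma \ref{lem:spike} at the zero mean, used on five intervals $[y,2y]$ covering $[\mu/4,8\mu]$, gives
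\[
 \int_{\mu/2}^{8\mu}E[k(t,V)^2]\,dt\le Cd^2\mu^{1-2q}.
\]
Part 2 of Lemma \ref{lem:hide} and Part 2 of Lemma \ref{lem:gain} now yield $\Delta\le C+Cd^2/D^q$, and $d^2/D^q\le2\Gamma(0)$.
\end{proof}

Theorems \ref{thm:construct} and \ref{thm:upper} identify the order \eqref{eq:Gamma}. It remains to decide when almost all of the risk can be removed.

\begin{thm}\label{thm:full}
Let $R_d^*$ be the infimum of the risk at $\theta=0$ over minimax estimators of the form \eqref{eq:class}. If $p+\alpha>1$, then $R^*_d/d\to0$ as $d\to\infty$. If $p+\alpha\le1$, then $\liminf R_d^*/d>0$.
\end{thm}
\begin{proof}
The condition $p+\alpha>1$ is equivalent to $D^q=o(d)$, and we argue in terms of the latter. We also use $D=o(d)$, which gives $V\to1$ in probability.

Suppose first that $D^q=o(d)$. Fix $L\ge2$. Let $h_L(u)=L$ if $\ell(u)\le LD$, and $h_L(u)=h_0(u)$ otherwise. Write $\Delta_L$ and $\Delta_0$ for the risk reductions of $h_L$ and $h_0$, and put $\omega=1+M/D$. We show that $h_L$ is minimax for large $d$.

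By \eqref{eq:Y2}, $\Pr\{\ell(U)\le LD\}\le C_{L,r}\omega^{-2r}$ for every $r\ge1$. The squared error of the $i$-th coordinate under $h_L$ is at most
\begin{equation}\label{eq:crude}
 2\varepsilon_i^2+2L^2V^{2\alpha}|z_i|^{2\beta}.
\end{equation}
The sum of these bounds has $L^2$ norm at most $C_L(d+M^q)\le C_Ld\omega^q$. By Theorem \ref{thm:construct} and the Cauchy--Schwarz inequality,
\[
 \Delta_L\ge cd\,\omega^{-q-2\alpha/p}-C_{L,r}\,d\,\omega^{q-r}.
\]
With $r$ large, this is positive for all $\omega\ge\omega_L$, where $\omega_L$ does not depend on $d$.

For $\omega\le\omega_L$ we have $(D+M)^q=o(d)$ uniformly, so $\Delta_0\ge cd$. Fix $\eta\in(0,1]$. Passing from $h_0$ to $h_L$ moves each $\hat\theta_i$ toward zero within the segment from $0$ to $z_i$. If $|\theta_i|\le\eta$, this raises its squared error by at most $2\eta|z_i|$. The remaining coordinates have total risk at most $C_{L,\eta}M^q=o(d)$, by \eqref{eq:crude} and Part 1 of Lemma \ref{lem:A}. Hence $\Delta_L\ge(c-C\eta-o(1))d$, which is positive for small $\eta$ and large $d$.

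At $\theta=0$, \eqref{eq:Y2} gives $\Pr\{\ell(U)>LD\}\le C/L^2+o(1)$. Therefore
\[
 \limsup R_d^*/d\le E\bigl[(1-L|\varepsilon_1|^{-\alpha})_+^2\varepsilon_1^2\bigr]+C/L,
\]
and the right side tends to zero as $L\to\infty$.

Conversely, suppose that along a subsequence $D^q\ge\eta d$ for some $\eta>0$, so that $q>1$, and that there are minimax estimators with risk $o(d)$ at the origin. On $\{H\le1/2\}$ the loss at the origin is at least $\#\{i:|z_i|\ge1\}/4$. Thus $\Pr_0(H\le1/2)\to0$, and so $\Pr_0\{h(U)\le1/3\}\to0$.

Now draw $\theta$ from $N_d(0,\tau I_d)$, with $\tau=LD/d\to0$. In distribution, this multiplies $U$ by $(1+\tau)^{p/2}$. By Part 3 of Lemma \ref{lem:hide}, we still have $\Pr\{h(U)\le1/3\}\to0$, so $Ek\ge1/3-o(1)$ under the mixture.

On the other hand, $M\ge c\tau\sum_i\min(\theta_i^2/\tau,1)$ and $EM=dm\{(1+\tau)^{p/2}-1\}=o(d)$. Hence $cLD\le M\le d$ with probability tending to one. By \eqref{eq:key} with $K=1$, we get $Ek\le C/(\eta L^q)+o(1)$, where $C$ is free of $L$. For large $L$ this is a contradiction.
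\end{proof}

\begin{remark}\label{rem:old}
At $\theta=0$ and for $H\ge0$ we have $G_i\le2H|z_i|^{2-\alpha}$. Under \eqref{eq:old}, $H\le2dV^2T^{-(2-\alpha)/p}$. Part 3 of Lemma \ref{lem:A} then gives $\Delta(0)\le Cd^{2-(2-\alpha)/p}$, as stated in the Introduction.

For $\alpha=0$ and $p\le2$, the upper limit in \eqref{eq:old} cannot be relaxed by a better pointwise use of Stein's identity. Indeed, let the scale be known and $\phi$ be continuously differentiable, and suppose that the unbiased risk estimate of the estimator without the positive part never exceeds $d$. At $z=(v,0,\dots,0)$ this reads $2v\phi'(v)\ge\phi(v)\{\phi(v)-2(d-2)\}$, the inequality of \citet{EM}. Any solution that exceeds $2(d-2)$ blows up at a finite $v$.
\end{remark}

\begin{remark}
The same boundary governs sparsity at the origin for known scale. If $p+\alpha>1$, the minimax estimators $h_L$, with $L\to\infty$ slowly enough, have $\Pr_0(\hat\theta_i=0)\to1$. If $p+\alpha<1$, this probability tends to zero for every minimax sequence in \eqref{eq:class}. Indeed, it is at most $\Pr(|\varepsilon_i|^\alpha\le\eta)+Ek/\eta$ for each $\eta\in(0,1)$, and $Ek\to0$ by \eqref{eq:key}.
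\end{remark}

\section{Optimal risk reduction: unknown scale}\label{sec:unknown}
Now let $V^2=S/(n+2)$ and $D=d/\sqrt{\min(n,d)}$, again with $\sigma=1$. When $n<d$, the error in the scale estimate hides a larger coordinate than the noise in the norm does.

\begin{lemma}\label{lem:unknown}
Condition \eqref{eq:V} and all three conclusions of Lemma \ref{lem:hide} hold for this $V$ and $D$, with constants independent of $n\ge1$.
\end{lemma}
\begin{proof}
We have $\Ln{V^2-1}r\le C_r/\sqrt n$ and $|V^p-1|\le C|V^2-1|(1+V^p)$. Also $V>0$ almost surely for each $n$, and $V\to1$ in probability as $n\to\infty$. This proves \eqref{eq:V}. For $n\ge d$, Lemma \ref{lem:hide} applies directly. So let $n<d$ and $D=d/\sqrt n$.

Let $c_0/\sqrt n\le\tau\le2c_0/\sqrt n$, where $c_0=c_0(p)\in(0,1]$ is so small that $\lambda=(1+\tau)^{1/p}\le1.1$. By assumption, $F(T,V)\le F(T+\tau T,\lambda V)$. Write $V$ as a multiple of the length of an $N_n(0,I_n)$ vector, and apply Part 4 of Lemma \ref{lem:A} to that vector. H\"older's inequality gives, for every $\theta$,
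\begin{equation}\label{eq:stretch}
 \Ln{F(T,V)}{4/3}^2\le CE[F(T+\tau T,V)^2].
\end{equation}
We average \eqref{eq:stretch} uniformly over $\tau$.

[Part 1] Outside an event of probability at most $Cd^{-2q}$, we have $cd\le T\le Cd$ and $|z_1|^p\le\sqrt d\le D$. For such $z$, the variable $x=|z_1|^p+\tau T$ lies in $[cD,CD]$ and has density at most $C/D$.

[Part 2] Given $T\in[\mu/2,2\mu]$, the variable $T+\tau T$ lies in $[\mu/2,8\mu]$ and has density at most $C\sqrt n/\mu$. By \eqref{eq:tail} and $\mu\ge dm$,
\[
 \Ln{F(T,V)}{4/3}^2\le C\sqrt n\,d^2\mu^{-2q}\le Cd^2/D^{2q}.
\]
It remains to use $\sum_it_i^{-\alpha}\le d$.

[Part 3] For $\lambda$ as in that part, write $\lambda^pU=T/(V/\lambda)^p$. Apply Part 4 of Lemma \ref{lem:A} in dimension $n$ with scale $1/\lambda$, and then H\"older's inequality.
\end{proof}

\begin{thm}\label{thm:unknown}
Let $\sigma^2$ be unknown, and let $\Gamma$ be given by \eqref{eq:Gamma} with $D=d/\sqrt{\min(n,d)}$.
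\begin{enumerate}
\item Fix $K>0$. There are positive $a,c,C,d_0$, depending only on $(p,\alpha,K)$, such that the following holds for all $d\ge d_0$ and all $n\ge1$. The estimator defined by \eqref{eq:h0} is minimax and has $\Delta(\theta)\ge c\,\Gamma(\theta)$ whenever $M\le Kd$. Every minimax estimator of the form \eqref{eq:class} has $\Delta(\theta)\le C\,\Gamma(\theta)$ whenever $M\le Kd$, and $\Delta(\theta)\le C\{1+\Gamma(0)\}$ for all $\theta$.
\item Let $d\to\infty$ and $n=n_d\to\infty$. There are minimax estimators of the form \eqref{eq:class} with risk $o(d)$ at the origin if and only if
\[
 p+\alpha>1\qquad\text{and}\qquad n/d^{\,2-p/(1-\alpha)}\to\infty .
\]
\end{enumerate}
\end{thm}
\begin{proof}
The only properties of $(V,D)$ used in the proofs of Theorems \ref{thm:construct} and \ref{thm:upper} are \eqref{eq:V} and the conclusions of Lemma \ref{lem:hide}. So Part 1 follows from Lemma \ref{lem:unknown}.

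The proof of Theorem \ref{thm:full} uses $D=o(d)$ in addition, and this holds when $n\to\infty$. That proof shows that risk $o(d)$ is attainable if and only if $D^q=o(d)$, that is, $\min(n,d)/d^{2-2/q}\to\infty$. This is the condition of Part 2.
\end{proof}

\begin{remark}
Let $\alpha=0$ and $p\le2$, and keep $n$ fixed. Then $\Gamma(\theta)\asymp d^{2-2/p}$ for $M\le Kd$. By Lemma 3.1 of \citet{Mar}, the constant function $\phi=d-2$ has $\Delta\ge(d-2)^2E[V^2/\|z\|_p^2]$, which is at least of this order by Jensen's inequality. In this case his estimator is already optimal in order. For $p<2$, Remark \ref{rem:old} shows that \eqref{eq:old} ceases to allow the optimal order at the origin as soon as $n$ tends to infinity with $d$.
\end{remark}

\appendix
\section{Some moment bounds}
\begin{lemma}\label{lem:A}
Let $z\sim N_d(\theta,I_d)$, with the notation of Section \ref{sec:known}.
\begin{enumerate}
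\item For fixed $\gamma>-1$, $E|z_i|^\gamma\asymp t_i^\gamma$. Also $M\asymp\sum_ig_p(\theta_i)$. For $\gamma\ge0$ and $\eta>0$,
\[
 \sum_{i:|\theta_i|>\eta}t_i^\gamma\le C_{\gamma,\eta}M^{\max(1,\gamma/p)},\qquad
 \sum_it_i^\gamma\le C_\gamma\bigl(d+M^{\max(1,\gamma/p)}\bigr).
\]
\item For every index set $I$ and $r\ge2$, $\Ln{T_I-ET_I}r\le C_r(\sqrt d+M^\kappa)$, where $\kappa=1-1/\max(p,2)$.
\item If $r\ge1$ and $|I|\ge2pr$, then $\Ln{1/T_I}r\le C/|I|$.
\item Let $\vartheta\in\mathbb R^j$ with $\|\vartheta\|_2^2\le Lj$, and let $|\lambda-1|\le\min(L/\sqrt j,\,0.1)$. The density $\Lambda$ of $N_j(\lambda\vartheta,\lambda^2I_j)$ with respect to $N_j(\vartheta,I_j)$ satisfies $E\Lambda^3\le C_L$ under the latter law.
\end{enumerate}
\end{lemma}
\begin{proof}
{[Part 1]} The function $x\mapsto E|x+\varepsilon_1|^\gamma$ is positive, continuous and asymptotic to $|x|^\gamma$. The function $x\mapsto E|x+\varepsilon_1|^p-m$ is smooth, even and strictly increasing in $|x|$. It vanishes at zero, where its second derivative is $pm>0$. Hence it is comparable to $g_p$. It follows that $\sum_{|\theta_i|>\eta}t_i^p\le C_\eta M$. Now use $t_i^\gamma\le t_i^p$ for $\gamma\le p$, and $\sum t_i^\gamma\le(\sum t_i^p)^{\gamma/p}$ for $\gamma>p$.

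[Part 2] We have $\Ln{\,|z_i|^p-|\theta_i|^p}r\le C_rt_i^{(p-1)_+}$. The Marcinkiewicz--Zygmund and Minkowski inequalities give $\Ln{T_I-ET_I}r^2\le C_r\sum_it_i^{2(p-1)_+}$. Apply Part 1.

[Part 3] By the arithmetic--geometric mean inequality and Jensen's inequality,
\[
 E(|I|/T_I)^r\le\prod_{i\in I}E|z_i|^{-pr/|I|}\le\prod_{i\in I}\bigl(E|z_i|^{-1/2}\bigr)^{2pr/|I|}\le C^r .
\]

[Part 4] A Gaussian integral gives
\[
 E\Lambda^3=\{1-(\lambda^2-1)^2(1+2\lambda^2)\}^{-j/2}\exp\left\{\frac{3(\lambda-1)^2\|\vartheta\|_2^2}{3-2\lambda^2}\right\}.
\]
Both factors are bounded under the assumptions.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Baranchik(1970)]{Bar}
Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. \emph{Ann. Math. Statist.} \textbf{41} 642--645.

\bibitem[Bickel(1981)]{Bic}
Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} \textbf{9} 1301--1309.

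\bibitem[Brown and Low(1996)]{BL}
Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} \textbf{24} 2524--2535.

\bibitem[Efron and Morris(1976)]{EM}
Efron, B. and Morris, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. \emph{Ann. Statist.} \textbf{4} 11--21.

\bibitem[James and Stein(1961)]{JS}
James, W. and Stein, C. (1961). Estimation with quadratic loss. In \emph{Proc. 4th Berkeley Sympos. Math. Statist. and Prob., Vol. I} 361--379. Univ. California Press, Berkeley.

\bibitem[Kock and Preinerstorfer(2021)]{KP}
Kock, A. B. and Preinerstorfer, D. (2021). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. arXiv:2103.11201.

\bibitem[Li, Matsuda and Komaki(2024)]{LMK}
Li, X., Matsuda, T. and Komaki, F. (2024). Matrix norm shrinkage estimators and priors. arXiv:2406.06137.

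\bibitem[Maruyama(2014)]{Mar}
Maruyama, Y. (2014). $\ell_p$-norm based James--Stein estimation with minimaxity and sparsity. arXiv:1402.0302.

\bibitem[Maruyama and Takemura(2023)]{MT}
Maruyama, Y. and Takemura, A. (2023). Non-minimaxity of debiased shrinkage estimators. arXiv:2306.04232.

\bibitem[Stein(1981)]{St}
Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} \textbf{9} 1135--1151.

\bibitem[Zhou and Hwang(2005)]{ZH}
Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. \emph{Ann. Statist.} \textbf{33} 101--125.
\end{thebibliography}
\end{document}
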